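# A SHORT PROOF OF THE A-POSTERIORI ESTIMATE FOR GREEDY INVERSE SCALE SPACE FLOWS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moeller and Zhang estimated how far the output of their greedy inverse scale space (GISS) method is from being ℓ¹ minimizing, in terms of the indices at which the primal and dual signs disagree. In this paper we prove their theorem by evaluating one inner product in two ways, without subgradients or Bregman distances. For any consistent linear system, the argument gives a stronger inequality, valid at every iterate. At zero residual it gives a computable bound on the optimality gap. The same line proves a weighted estimate for the accelerated method GISS$^\rho$, with corrected weights. An example shows, for every $\rho>1$, that the correction is needed and that the exact recovery guarantee for GISS$^\rho$ requires an additional hypothesis.

## 1. Introduction

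A basic task in compressed sensing is to find a sparse solution of $Au=f$, where $A\in\mathbb R^{m\times n}$. Throughout we assume $f\in\operatorname{range}(A)$. One can build up the support greedily, or one can solve the convex problem

$$\min_u\|u\|_1\qquad\text{such that } Au=f. \tag{1.1}$$

The GISS method of Moeller and Zhang [4] links the two strategies. It is greedy, but along with its output $u$ it produces a dual vector $p$ that allows a comparison with (1.1). Put

$$M=\{i\mid p_iu_i<0\},\qquad s_i=\operatorname{sign}(u_i). \tag{1.2}$$

The main theorem of [4], Theorem 3.2 there, states that every solution $\hat u$ of (1.1) satisfies

$$\|\hat u\|_1\ \ge\ \|u\|_1-2\sum_{i\in M}\big(|u_i|-s_i\hat u_i\big). \tag{1.3}$$

In particular, if $Au=f$ and $M=\emptyset$, then $u$ solves (1.1).

Our goal is a simpler proof of (1.3). With $y_+=\max\{y,0\}$, the argument for $Au=f$ is the line

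$$\|u\|_1-2\sum_{i\in M}|u_i|\;=\;\langle p,u\rangle\;=\;\langle p,\hat u\rangle\;\le\;\|\hat u\|_1-2\sum_{i\in M}(s_i\hat u_i)_+ . \tag{1.4}$$

This improves (1.3), because $s_i\hat u_i$ is replaced by its positive part. We also treat a positive stopping threshold, which the algorithm permits but the proof in [4] does not cover.

Two companion results in [4] concern the variant GISS$^\rho$: an exact recovery guarantee (Proposition 3.1) and a weighted form of (1.3) (Theorem 3.4). For $\rho=1$ we prove both in full. For $\rho>1$ both are false as printed. We prove the first under an explicit bound on $p$, and the second with corrected weights. All references to statements of [4] are to its preprint version.

Section 2 recalls earlier work. Section 3 describes the method and contains the proofs, with results numbered as in [4]. Section 4 gives the example for $\rho>1$, and Section 5 concludes.

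## 2. State of the Art

**2.1. Greedy methods and the inverse scale space flow.** Orthogonal matching pursuit (OMP) [6] selects the column most correlated with the residual and then solves a least squares problem on the selected columns. Let $a_i$ be the columns of $A$, and let $A_S$ be the submatrix with columns in $S$. Tropp [9] analyzed OMP through the following condition.

**Definition 2.1.** A vector with support $S$ satisfies an *exact recovery condition (ERC) of order $\alpha$* if $A_S$ is injective and $\|A_S^\dagger a_i\|_1<\alpha$ for all $i\notin S$.

Injectivity is implicit in [4], where the Gram matrix of $A_S$ is inverted. Our proofs do not need normalized columns.

The adaptive inverse scale space method of Burger, Möller, Benning and Osher [1] selects indices by their accumulated correlations. It solves (1.1) through a sequence of sign-constrained least squares problems. Osher, Ruan, Xiong, Yao and Yin [5] study the underlying flow for noisy data. GISS arises by dropping the sign constraints. Lv and Zhang [3] apply it to precision matrix estimation and refer to [4] for the a-posteriori estimate.

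**2.2. Certificates for ℓ¹ minimization.** A solution $u$ of $Au=f$ is ℓ¹ minimizing if some $p\in\operatorname{range}(A^T)$ with $\|p\|_\infty\le1$ equals $\operatorname{sign}(u)$ on the support of $u$. This is classical linear programming duality. See Fuchs [2] and Plumbley [8] for its use in sparse recovery, and [7] for a greedy method built on the dual problem.

The only earlier proof of (1.3) that we know is the one in [4]. It modifies $p$ to obtain a subgradient $\tilde p$ of the ℓ¹ norm at $u$ and invokes the nonnegativity of the associated Bregman distance. It then inserts the identity $\langle p,\hat u-u\rangle=0$ and computes $\langle\tilde p-p,\hat u-u\rangle$ on three classes of indices. Of these steps we keep only the identity, which is (3.19) in [4]. The others are replaced by the standard weak duality computation, with the slack on $M$ retained. No duality theorem or result of [4] is assumed below.

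## 3. Estimates for the Greedy Inverse Scale Space Flow

**3.1. The GISS$^\rho$ method.** Algorithm 1 is Algorithm 7 of [4] in our notation. For $\rho=1$ it is GISS, Algorithm 6 of [4]. The clipped copy of $p$ used there serves only to define $I_k$, so we omit it.

---

**Algorithm 1** GISS$^\rho$ method

**Parameters:** $A$, $f$, $\rho\ge1$, threshold $\ge0$

**Initialization:** $k=0$, $t_0=0$, $p^0=u^0=0$, $r^0=f$, $I_0=\emptyset$

**while** $\|r^k\|_2>$ threshold **do**

1. Put $p(t)=p^k+(t-t_k)A^Tr^k$. Let $\tau_k$ be the first $t>t_k$ with $|p_i(t)|=1$ for some $i\notin I_k$.
2. Set $t_{k+1}=\tau_k$ if $k=0$, and $t_{k+1}=\rho\tau_k$ otherwise.
3. Set $p^{k+1}=p(t_{k+1})$ and $I_{k+1}=\{i\mid |p^{k+1}_i|\ge1\}$.
4. Let $u^{k+1}$ be any minimizer of $\|Au-f\|_2$ among vectors supported in $I_{k+1}$.
5. Set $r^{k+1}=f-Au^{k+1}$ and increase $k$ by one.

**end while**

**return** $u^k$, $p^k$

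---

The normal equations of step 4 give $(A^Tr^k)_i=0$ for $i\in I_k$, so these coordinates of $p$ do not move. A nonzero residual lies in $\operatorname{range}(A)$ and hence has $A^Tr^k\ne0$. Thus some other coordinate moves, $\tau_k$ exists, and $I_k\subsetneq I_{k+1}$. In particular the algorithm stops. For $\rho=1$ no coordinate passes $\pm1$, so

$$\|p^k\|_\infty\le1,\qquad |p_i^k|=1\ \text{ whenever } u^k_i\neq0\qquad(\rho=1). \tag{3.1}$$

For every $\rho\ge 1$, summing the updates gives

$$p^k=A^Tq^k,\qquad q^k=\sum_{j<k}(t_{j+1}-t_j)\,r^j. \tag{3.2}$$

Consequently, every $v$ with $Av=f$ satisfies

$$\langle p^k,v-u^k\rangle=\langle q^k,r^k\rangle=t_k\|r^k\|_2^2. \tag{3.3}$$

The last equality is trivial for $r^k=0$, the case treated in [4]. In general, for $j<k$ the vector $r^j-r^k=A(u^k-u^j)$ is a combination of columns indexed by $I_k$. It is therefore orthogonal to $r^k$, which gives $\langle r^j,r^k\rangle=\|r^k\|_2^2$ and hence (3.3).

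**3.2. Analysis of the method.** We begin with exact recovery, which the main theorem does not depend on. The proof is Tropp's Hölder estimate [9], applied to $q^k$ in place of the residual. Versions for the flow appear in [1], [4] and [5, Theorem 3.1].

**Proposition 3.1.** *Let $u_{\rm opt}$ with $Au_{\rm opt}=f$ have support $S$ and satisfy an ERC of order $1/\rho$. Run Algorithm 1 with threshold zero, and assume $\|p^k\|_\infty\le\rho$ for all $k$, which is automatic for $\rho=1$. Then $|p^k_i|<1$ for all $k$ and all $i\notin S$, and the algorithm returns $u_{\rm opt}$ in at most $|S|$ steps.*

*Proof.* Suppose inductively that $I_j\subset S$ for all $j<k$. By (3.2), $q^k$ lies in $\operatorname{range}(A_S)$, onto which $A_SA_S^\dagger$ is the orthogonal projection. For $i\notin S$ we obtain

$$|p_i^k|=|\langle A_SA_S^\dagger a_i,q^k\rangle|=|\langle A_S^\dagger a_i,A_S^Tq^k\rangle|\le\|A_S^\dagger a_i\|_1\|p^k\|_\infty<1 .$$

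Hence $I_k\subset S$. Since the sets $I_k$ grow strictly, the algorithm stops within $|S|$ steps at a solution supported in $S$. This solution is $u_{\rm opt}$ because $A_S$ is injective. □

We now turn to the main theorem. Fix any iterate, for instance the last, and write $u,p,r,t$ for $u^k,p^k,r^k,t_k$. Define $M$ and $s_i$ by (1.2).

**Theorem 3.2.** *Let $\rho=1$. Every $v$ with $Av=f$ satisfies*

$$\|v\|_1\ \ge\ \|u\|_1-2\sum_{i\in M}\big(|u_i|-(s_iv_i)_+\big)+t\|r\|_2^2. \tag{3.4}$$

*In particular, (1.3) holds for the output of GISS with any threshold.*

*Proof.* By (3.1), $p_iu_i$ equals $-|u_i|$ on $M$ and $|u_i|$ off $M$. Likewise, $p_iv_i$ equals $-s_iv_i=|v_i|-2(s_iv_i)_+$ on $M$ and is at most $|v_i|$ off $M$. Summing over $i$ and using (3.3), we get

$$\|u\|_1-2\sum_{i\in M}|u_i|+t\|r\|_2^2\;=\;\langle p,u\rangle+t\|r\|_2^2\;=\;\langle p,v\rangle\;\le\;\|v\|_1-2\sum_{i\in M}(s_iv_i)_+ .$$

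This is (3.4). To obtain (1.3), take $v=\hat u$ and use $y_+\ge y$ and $t\ge0$. □

The terms $s_i\hat u_i$ in (1.3) involve the unknown minimizer, and their signs are not known. Their counterparts in (3.4) are nonnegative and can be dropped. This leaves a bound that depends only on the output of the algorithm.

**Conclusion 3.3.** *Let $\rho=1$ and $Au=f$, and let $\hat u$ solve (1.1). Then*

$$0\le\|u\|_1-\|\hat u\|_1\le2\sum_{i\in M}|u_i|.$$

*If $M=\emptyset$, then $u$ is ℓ¹ minimizing.*

For $\rho>1$ the coordinates of $p$ can pass $\pm1$. It suffices to absorb the excess into the norm.

**Theorem 3.4.** *Let $\rho\ge1$, $w_i=\max\{1,|p_i|\}$ and $J(x)=\sum_iw_i|x_i|$. Every $v$ with $Av=f$ satisfies*

$$J(v)\ \ge\ J(u)-2\sum_{i\in M}|p_i|\big(|u_i|-(s_iv_i)_+\big)+t\|r\|_2^2. \tag{3.5}$$

*Proof.* The proof of Theorem 3.2 uses only (3.1) and the identity $\langle p,v-u\rangle=t\|r\|_2^2$. Both hold after replacing $p_i,u_i,v_i$ by $p_i/w_i,\ w_iu_i,\ w_iv_i$, since $w_i=|p_i|$ on the support of $u$. This replacement preserves $M$ and the $s_i$, and it turns (3.4) into (3.5). □

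**Conclusion 3.5.** *If $Au=f$ and $M=\emptyset$, then $u$ minimizes $J$ among the solutions of $Av=f$.*

Let us compare the weights with those of [4, Theorem 3.4]. There $\omega_i=|p_i|$ on the support of $u$, and $\omega_i=1$ elsewhere. The statement uses the norm $\sum_i|x_i|/\omega_i$. The proof, however, uses the subdifferential of $\sum_i\omega_i|x_i|$, together with the assertion that $|p_i|\le1$ off the support of $u$. Whenever that assertion holds we have $w=\omega$, so Theorem 3.4 contains the estimate that the proof in [4] establishes.

## 4. An Example with Enlarged Time Steps

We now show that the changes made for $\rho>1$ are needed. Fix $\rho>1$ and put $\theta=(3\rho-1)/2$, so that $\theta>\rho$. Choose $0<c\le2\theta/3$, and then $\varepsilon>0$ so small that

$$1/\theta+\varepsilon<1/\rho,\qquad 3\rho c\varepsilon<1 .$$

With $\beta=(1-\theta^{-2}-\varepsilon^2)^{1/2}>0$, let $A\in\mathbb R^{4\times5}$ have the unit columns

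$$a_1=e_1,\quad a_2=-\tfrac12e_1+\tfrac{\sqrt3}2e_2,\quad a_3=e_3,\quad a_{4},a_5=\tfrac1\theta a_2+\varepsilon e_3\pm\beta e_4 .$$

Take

$$u_{\rm opt}=\big(\tfrac43,\tfrac23,c\varepsilon,0,0\big),\qquad f=Au_{\rm opt}=\big(1,\tfrac1{\sqrt3},c\varepsilon,0\big).$$

For $S=\{1,2,3\}$, the matrix $A_S$ is injective and $A_S^\dagger a_4=A_S^\dagger a_5=(0,1/\theta,\varepsilon)$. Hence $u_{\rm opt}$ satisfies an ERC of order $1/\rho$.

Run Algorithm 1 with threshold zero. Since $A^Tf=(1,0,c\varepsilon,c\varepsilon^2,c\varepsilon^2)$, we get $t_1=1$, $I_1=\{1\}$ and $r^1=f-e_1$. During the second step,

$$p_1(t)=1,\quad p_2(t)=\tfrac{t-1}2,\quad p_3(t)=c\varepsilon t,\quad p_4(t)=p_5(t)=\tfrac1\theta p_2(t)+\varepsilon p_3(t).$$

The last three coordinates lie in $(0,1)$ for $1\le t\le3$. Thus $\tau_1=3$, $t_2=3\rho$, and

$$p^2=\big(1,\ \theta,\ 3\rho c\varepsilon,\ 1+3\rho c\varepsilon^2,\ 1+3\rho c\varepsilon^2\big),\qquad I_2=\{1,2,4,5\}.$$

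The columns indexed by $I_2$ form a basis of $\mathbb R^4$. The algorithm therefore stops at the uniquely determined vector

$$u=\big(\tfrac43,\ \tfrac23-\tfrac c\theta,\ 0,\ \tfrac c2,\ \tfrac c2\big),$$

for which $Au=f$ and $M=\emptyset$.

**Exact recovery.** We have $u\ne u_{\rm opt}$, so an ERC of order $1/\rho$ alone does not guarantee recovery. The step that fails in the proof of [4, Proposition 3.1] is the bound $\|p\|_\infty\le\rho$, since here $p^2_2=\theta>\rho$.

**The weights.** Since $M=\emptyset$, the estimate of [4, Theorem 3.4] would make $u$ a minimizer of the weighted norm. Let $N$ be a weighted ℓ¹ norm whose weights are $(1,\gamma,1,1+o(1),1+o(1))$ as $\varepsilon\to0$, with $\rho$, $c$ and $\gamma$ fixed. Then

$$N(u)-N(u_{\rm opt})\ \longrightarrow\ c\,(1-\gamma/\theta).$$

So if $\gamma<\theta$, then $u$ does not minimize $N$ for small $\varepsilon$. We apply this twice.

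- For $c<2\theta/3$, the printed weights $1/\omega_i$ have $\gamma=1/\theta$. The printed estimate thus fails, even though $|p_i|\le1$ off the support of $u$.
- For $c=2\theta/3$ we have $u_2=0$, and the weights $\omega_i$ have $\gamma=1$. Replacing $1/\omega_i$ by $\omega_i$ is thus not enough in general.

The weights $w_i$ of Theorem 3.4 have $\gamma=\theta$ in both cases. They give $J(u)-J(u_{\rm opt})=c\varepsilon(3\rho c\varepsilon-1)<0$, in agreement with Conclusion 3.5.

## 5. Conclusions

The a-posteriori estimate for GISS follows from comparing $\langle p,u\rangle$ with $\langle p,v\rangle$ for a solution $v$ of $Av=f$. This removes the auxiliary subgradient, sharpens the inequality, and covers early stopping. With the weights $\max\{1,|p_i|\}$, the same computation handles every $\rho\ge1$. For $\rho>1$ our exact recovery statement remains conditional on a bound for $\|p\|_\infty$, which can be checked during the run. It would be useful to have conditions on $A$ that guarantee this bound in advance.
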